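# Trace Abstraction Modulo Volume: What Several Union-Bound Proofs Prove Together

Claude

*Autonomous unpublished manuscript*

## Abstract

The failure automata of Smith, Hsu, and Albarghouthi verify a probabilistic program by labeling it with ordinary assertions, charging a failure budget to each sample, and adding the charges. We ask what several labelings of the same program prove together.

For programs with discrete sampling, a fixed initial state, and unrestricted assertions, we show that a uniformly random sequence of budgets admits a labeling with exactly the probability that the program does not fail. Hence the volume of the budgets that dominate no member of a family of labelings bounds the failure probability. This rule is complete in that setting. Finite families approach the true value for almost-surely terminating programs, and we determine their limit in general.

We then measure the cost of precision for programs with at most $n\ge2$ samples, in the worst case and as the failure probability $\varepsilon$ tends to zero. Certifying $O(\varepsilon^\alpha)$, for $0<\alpha<1$, takes $(1-\alpha)^{-(n-1)}$ labelings, up to a factor $O(n\log n)$. If the labelings share $w$ assertions per step, the best exponent is exactly $w/(w+n-1)$. Supermartingales with $w$ nontrivial values per step cannot improve this exponent.

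## 1 Introduction

Accuracy guarantees for randomized algorithms are often proved by a union bound. One assumes that each sample behaves well, reasons about the resulting non-probabilistic program, and pays for each assumption. The logic aHL [Barthe et al. 2016] formalizes this argument. Smith, Hsu, and Albarghouthi [2019] automate it with *failure automata*, whose labels are found by synthesis and Craig interpolation.

The method is incomplete. Smith et al. observe that it gives no nontrivial bound on the probability that two fair coins fail to both land heads. They also regard concentration bounds as out of reach of non-probabilistic assertions. Later systems regain precision by changing the proof objects, for instance to weighted sets of violating traces [Li et al. 2022] or to value-dependent error credits [Aguirre et al. 2024].

In this paper we keep the proof objects and ask how much information they contain. A trace usually has many labelings, which distribute their charges differently. The existing rule combines proofs about *different* traces, but gains nothing from a second proof about the *same* trace. What do several such proofs establish together?

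### 1.1 An Overview of Our Approach

**Random Budgets.** Record a labeling by its *budget* $b=(b_1,b_2,\dots)$, where $b_t$ is the charge for the $t$-th sample. Now draw the charges independently and uniformly from $[0,1)$. For a fixed initial state, with arbitrary sets of states as assertions, we show that

$$\Pr[\text{the random budget has no labeling}]=\Pr[\text{the program fails}].$$

The proof is short, and a finite uniform case is known in combinatorics (§6). The identity shows that non-probabilistic assertions lose nothing. The loss comes from keeping one labeling and adding up its charges.

**Combining Proofs by Volume.** A labeling with budget $b$ also works for every $u\ge b$. Each labeling therefore removes a box from the space of budgets, and the volume that remains bounds the failure probability. The labelings are checked separately, and nothing needs to be known about how their assertions overlap.

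**The Cost of Precision.** Most of the technical work concerns the size of these proofs. Suppose a program draws $n$ samples and fails with probability $\varepsilon$. In the worst case, one labeling certifies a bound of order $\varepsilon^{1/n}$. We determine how this exponent improves with the number of labelings and with the number of distinct assertions. For example, reaching order $\sqrt\varepsilon$ can require $2^{n-1}/e$ labelings, but $n-1$ assertions per step always suffice.

### 1.2 Outline and Contributions

After two examples (§2) and the program model (§3), we present the following results.

- **A volume rule (§4).** We prove the identity above and derive a rule that is sound for every precondition and complete for each initial state. We characterize what finite families can prove about loops.
- **The number of labelings (§5.1).** With $m$ labelings, the best worst-case exponent is $(1+o(1))(1-m^{-1/(n-1)})$ as $m\to\infty$, uniformly in $n\ge2$.
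- **The number of assertions (§5.2).** With $w$ assertions per step, it is exactly $w/(w+n-1)$. The same limit applies to supermartingales with $w$ values below one per step.

We then discuss related work (§6) and conclude (§7). All proofs are in Appendix A.

## 2 Overview and Illustration

### 2.1 Illustrative Example: Loop-free Program

Consider

$$x\sim\mathsf{bern}(\tfrac12);\quad y\sim\mathsf{bern}(\tfrac12);\quad z\sim\mathsf{bern}(\tfrac12)$$

with postcondition $(x\wedge y)\vee(\neg x\wedge z)$. Here are three labelings.

| | After $x$ | After $y$ | After $z$ | Budget |
|---|---|---|---|---|
| 1 | $x$ | $x\wedge y$ | $x\wedge y$ | $(\frac12,\frac12,0)$ |
| 2 | $\neg x$ | $\neg x$ | $\neg x\wedge z$ | $(\frac12,0,\frac12)$ |
| 3 | true | $y$ | $y\wedge z$ | $(0,\frac12,\frac12)$ |

Each budget sums to one, so each union bound is vacuous. However, a point $u\in[0,1)^3$ dominates one of these budgets exactly when at least two of its coordinates are at least $\frac12$. The remaining volume is $\frac12$, which is the true failure probability.

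Budgets do not encode outcomes. Labelings 1 and 2 make opposite assumptions about $x$, yet their boxes overlap. These two labelings account for every successful run but cover only volume $\frac38$. Labeling 3 accounts for no new run and supplies the missing $\frac18$.

### 2.2 Illustrative Example: Concentration in a Loop

Suppose a loop runs $n$ times on unreliable hardware. Each iteration draws one fault bit, whose bias may depend on the state but is at most $p<1$. We want at most $k$ faults.

For each set $J$ of $k$ iterations, assert after iteration $t$ that

$$\mathit{faults}\le|J\cap\{1,\dots,t\}|.$$

This labeling charges $0$ on $J$ and $p$ elsewhere. A point $u$ dominates none of these budgets exactly when more than $k$ of its coordinates are below $p$. The remaining volume is thus $\Pr[\mathrm{Bin}(n,p)>k]$.

For $n=1000$, $p=0.01$, and $k=30$, each union bound equals $9.7$, while the combined bound is below $10^{-6}$. Only $k+1$ assertions are used per iteration.

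## 3 Preliminaries

### 3.1 Program Model and Semantics

We use the programs of Smith et al., built from assignments, guards, and discrete sampling statements, with no nondeterministic choice. A *configuration* is a program location together with a state. A *step* executes one sampling statement and continues to the next sampling statement or to the exit. Exit configurations are absorbing. A run that is blocked by a guard, or that diverges without sampling, enters an absorbing sink that does not count as failure.

This gives a set $C$ of configurations and, for each $c\in C$, a countably supported probability distribution $K(c,\cdot)$. Let $F$ be the set of exit configurations that violate the postcondition. Let $I$ be the set of configurations reached from the precondition before the first step. We write $X_0,X_1,\dots$ for a run, and define

$$\mathrm{fail}(c)=\lim_{k\to\infty}K^k(c,F).$$

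The specification $\vdash_\beta\{\varphi_{\rm pre}\}\,P\,\{\varphi_{\rm post}\}$ means that $\mathrm{fail}\le\beta$ on $I$. Bounds that depend on inputs are treated one input at a time.

Let $C_t$ be the set of configurations reachable from $I$ in exactly $t$ steps. In an *$n$-sample program*, every element of $C_n$ is absorbing.

### 3.2 Labelings and Budgets

Let $\Omega=[0,1)^{\{1,2,\dots\}}$, with the product Lebesgue measure $\mathrm{vol}$. Vectors are compared coordinatewise, and finite budgets are padded with zeros.

**Definition 3.1 (Labelings).** A *labeling from $I$ with budget $b\in\Omega$* is a sequence of assertions $\lambda_0,\lambda_1,\ldots\subseteq C\setminus F$ such that $I\subseteq\lambda_0$ and

$$K(c,C\setminus\lambda_t)\le b_t\qquad\text{for all }t\ge1\text{ and }c\in\lambda_{t-1}.$$

If such a labeling exists, $b$ is *provable from $I$*.

The displayed condition is the Hoare triple $\vdash_{b_t}\{\lambda_{t-1}\}\ \mathit{step}\ \{\lambda_t\}$. On a single trace with fixed inputs, it is the edge condition of a well-labeled failure automaton, with $b_t$ the increase in the failure label. The union bound concludes $\mathrm{fail}\le\sum_tb_t$.

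Two points of scope matter. As in the definition of failure automata, assertions are arbitrary sets, so our completeness results do not concern a fixed first-order theory or axiom table. Also, failure automata may charge different amounts on different branches, whereas our charges depend only on $t$. Our lower bounds use straight-line programs, where this difference disappears.

## 4 Combining Labelings by Volume

**Theorem 4.1 (Volume of unprovable budgets).** *For every configuration $c$, the set of budgets not provable from $\{c\}$ is Borel and has volume $\mathrm{fail}(c)$.*

No termination assumption is needed. Since provability is preserved when budgets increase, the theorem yields a proof rule.

**Definition 4.2 (Residual).** A family $\mathcal L$ of labelings *covers* $u\in\Omega$ if $u\ge b$ for the budget $b$ of some member. Its *residual* $\mathrm{res}(\mathcal L)$ is the volume of the uncovered set. For uncountable families we use outer measure.

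**Theorem 4.3 (Proof rule with families of labelings).**

1. *Soundness. If $\mathcal L$ is a family of labelings from $I$, then $\mathrm{fail}\le\mathrm{res}(\mathcal L)$ on $I$.*
2. *Completeness. The family of all labelings from $\{c\}$ has residual $\mathrm{fail}(c)$.*
3. *Optimality. Let $B\subseteq[0,1)^n$ be a finite set of rational budgets. Some straight-line $n$-sample program has labelings with these budgets and fails with probability equal to their residual.*

By (3), no sound rule that sees only such a list of budgets can give a smaller bound.

Theorem 4.1 also gives meaning to failed proof attempts. If finitely many budgets are known to be unprovable from $c$, the volume of the points lying below at least one of them is a *lower* bound on $\mathrm{fail}(c)$.

**Finite Families.** Let $\mathrm{cost}(c)$ be the infimum of $\sum_tb_t$ over budgets provable from $\{c\}$, with $\inf\emptyset=\infty$. This is the best union bound that one labeling gives from $c$.

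**Theorem 4.4 (Limit of finite families).** *Over finite families $\mathcal L$ of labelings from $\{c\}$,*

$$\inf_{\mathcal L}\mathrm{res}(\mathcal L)=1-\Pr\nolimits_c\Big[\inf_t\mathrm{cost}(X_t)=0\Big].$$

*This equals $\mathrm{fail}(c)$ if the run almost surely reaches either $F$ or a configuration from which $F$ is unreachable.*

The last condition is *decisiveness* [Abdulla et al. 2007]. It holds for almost-surely terminating programs and for finite-state programs. Some such condition is necessary.

**Example 4.5.** A walk starts at $1$, moves up with probability $\frac23$ and down with probability $\frac13$, and fails at $0$. Its failure probability is $\frac12$. In any labeling, $\min\lambda_t\le\min\lambda_{t-1}-1$ whenever $b_t<\frac13$. Since the minimum stays positive, $b_t\ge\frac13$ infinitely often. Each labeling therefore covers a null set, although all of them together cover volume $\frac12$.

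## 5 Proof Size and Precision

The *size* of a family is its number of labelings. Its *width* is at most $w$ if, for each $t$, its members use at most $w$ distinct assertions $\lambda_t$. A family of width $w$ can be drawn as a nondeterministic failure automaton with $w$ nodes per step, in which each labeling is a path.

Fix $n\ge2$. A class of families *achieves exponent $\alpha$* if there is a constant $\Gamma$ with the following property: for every $\varepsilon\in(0,1)$, every $n$-sample program with $\mathrm{fail}\le\varepsilon$ on $I$ has a family in the class with residual at most $\Gamma\varepsilon^\alpha$. Let $\alpha_{\rm size}(n,m)$ and $\alpha_{\rm width}(n,w)$ be the suprema of the exponents achieved with size at most $m$ and width at most $w$, respectively.

Our constructions use the following form of Markov's inequality, familiar from round-by-round soundness [Canetti et al. 2018].

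**Lemma 5.1.** *Suppose an $n$-sample program has $\mathrm{fail}\le\varepsilon$ on $I$. Every $b\in(0,1)^n$ with $\prod_ib_i\ge\varepsilon$ is provable from $I$, by a labeling in which $\lambda_t$ depends on $b$ only through $\prod_{t<i\le n}b_i$.*

### 5.1 Counting Labelings

Define

$$\psi_n(m)=\prod_{k=1}^m\Big(1+\frac1{k(n-1)}\Big).$$

**Theorem 5.2 (Size and precision).** *Let $n\ge2$, $m\ge1$, $\alpha\in(0,1)$, and $R=(1-\alpha)^{-(n-1)}$.*

1. *If $m\ge9Rn\ln n$, then size $m$ achieves exponent $\alpha$, with $\Gamma=(m+1)^n$.*
2. *We have $\alpha_{\rm size}(n,m)\le1-1/\psi_n(m)$. In particular, $\alpha_{\rm size}(n,m)<\alpha$ if $m<R/e$.*
3. *As $m\to\infty$, uniformly in $n\ge2$,*
$$\alpha_{\rm size}(n,m)=(1+o(1))\big(1-m^{-1/(n-1)}\big).$$

Any fixed positive exponent thus requires exponentially many labelings as $n$ grows. With $n^k$ labelings, for fixed $k\ge1$, the exponent is asymptotic to $k\ln n/n$.

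The budgets in (1) depend only on $n$, $\alpha$, and $\varepsilon$. The lower bound allows budgets tailored to the program, so in the worst case tailoring saves at most a factor $O(n\log n)$ in size.

The hard instance is a noisy sum, $\mathsf{sum}_{n,N}$. It draws independent nonnegative integers $x_1,\dots,x_n$ with $\Pr[x_i\ge k]=2^{-k}$, and its postcondition is $\sum_ix_i<N$. Each draw uses the discrete exponential primitive of Smith et al.

### 5.2 Counting Assertions

Sharing assertions between labelings gives an exponential saving.

**Theorem 5.3 (Width and precision).** *For all $n\ge2$ and $w\ge1$,*

$$\alpha_{\rm width}(n,w)=\frac{w}{w+n-1}.$$

*Finite families achieve this exponent, with $\Gamma=\binom{w+n-1}{w}$.*

Accuracy bounds for exponential noise scale as $\log(1/p)$, where $p$ is the allowed failure probability. An exponent $\alpha$ inflates such a bound by $1/\alpha$. For the noisy sum, as $p\to0$, width $w$ therefore loses a factor of exactly $1+(n-1)/w$ in accuracy.

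One might hope to do better by taking expectations at each step. A *supermartingale certificate* consists of functions $V_t:C_t\to[0,\infty)$, for $0\le t\le n$, such that $V_n\ge1$ on $F\cap C_n$ and

$$V_{t-1}(c)\ge\sum_{c'}K(c,c')V_t(c').$$

It proves $\mathrm{fail}\le V_0$ on $I$.

**Theorem 5.4 (Expectations give no better exponent).** *Suppose a supermartingale certificate for $\mathsf{sum}_{n,N}$ takes at most $w$ values below one at each time $0<t<n$. Then the bound it proves is at least*

$$2^{-n}\,2^{-(N+n)w/(w+n-1)}.$$

For fixed $n$, this program fails with probability $2^{-N+O(\log N)}$. So the exponent of Theorem 5.3 is also a limit for these certificates.

## 6 Related Work

**Trace Abstraction & Union Bounds.** Trace abstraction is due to Heizmann et al. [2009]. Our labelings come from Barthe et al. [2016] and Smith et al. [2019]. For one labeling, the residual is $1-\prod_t(1-b_t)$, the familiar product bound used in reliability analysis [Carbin et al. 2013]. ProbTA [Li et al. 2022] is a sound and complete extension of trace abstraction whose premises include a probability bound for an automaton of violating traces. Our premises are one-step Hoare triples and a volume that does not mention the program.

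**Expectations & Martingales.** Error credits [Aguirre et al. 2024] and fixed-point certificates for assertion violations [Wang et al. 2021] gain precision by averaging a state-dependent quantity at each sample. Theorem 4.3 reaches the exact probability from proofs that contain no such averaging. Theorem 5.4 bounds what averaging can achieve with few distinct values.

**The Lex Game.** The closest precedent for Theorem 4.1 is the lex game of Felszeghy, Ráth, and Rónyai [2006]. One player hides a point of a finite set, and the other has a prescribed number of guesses for each coordinate. The guess vectors for which the hider wins are the exponents of the lexicographic standard monomials, so there are as many of them as points. This amounts to Theorem 4.1 for finitely many independent uniform samples from a finite set. The Boolean case is order shattering [Anstee et al. 2002]. Our proof uses the same coordinate-by-coordinate rearrangement, for state-dependent distributions and unbounded runs. We are not aware of its earlier use as a rule for combining program proofs, or of the tradeoffs in §5.

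**Round-by-Round Soundness.** The "doomed" transcripts of Canetti et al. [2018] play the role of assertions for interactive proofs. Their argument converts soundness error $\varepsilon$ into per-round error $\varepsilon^{1/n}$. This is the one-labeling case of our upper bounds.

**Covering Simplices.** After taking logarithms, choosing budgets becomes the problem of covering a $d$-simplex $S$ by translates of $-rS$, where $d=n-1$ and $r=(1-\alpha)/\alpha$. The covering behind Theorem 5.2(1) is an instance of the Rogers–Zong bound [1997], for which we give a direct random construction. Ambrus [2022] proves that the ratios of negative homothets covering $S$ sum to at least $d$, which gives $m\ge d/r$ for equal ratios. For equal ratios, Lemma A.2 gives the exponential bound $m\ge(1+1/r)^d/e$.

## 7 Conclusions and Future Directions

The union-bound proofs from an initial state, taken together, determine its failure probability exactly. For programs with $n$ samples, certifying a fixed power of that probability can take exponentially many labelings, but linearly many assertions per step suffice.

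We have not implemented the rule. Finding labelings still requires synthesis and interpolation. The residual is the complement of a hypervolume, whose exact computation is #P-hard in general [Bringmann and Friedrich 2010], although structured families such as the one in §2.2 are easy. Two questions remain open: the width needed to come within a constant factor of the true probability, and a comparably simple optimal rule for charges that depend on the branch taken.

## A Omitted Proofs

For a nonnegative vector $y$, we write $|y|=\sum_iy_i$.

### A.1 Proof of Theorem 4.1

Let $\theta u=(u_2,u_3,\dots)$, and define

$$D_0(u)=F,\qquad D_{k+1}(u)=\{c:K(c,D_k(\theta u))>u_1\}.$$

The elements of $F$ are absorbing and $u_1<1$, so $D_0(u)\subseteq D_1(u)$. By induction, the sets increase with $k$. Put $D(u)=\bigcup_kD_k(u)$. Continuity of measure from below gives

$$c\in D(u)\iff K(c,D(\theta u))>u_1.\tag{1}$$

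We claim that $u$ is provable from $\{c\}$ exactly when $c\notin D(u)$. If $c\notin D(u)$, then $\lambda_t=C\setminus D(\theta^tu)$ is a labeling by (1).

Conversely, let $\lambda$ be a labeling with budget $u$. We show by induction on $k$ that $\lambda_t\cap D_k(\theta^tu)=\emptyset$ for all $t$. For $k=0$, this holds because assertions avoid $F$. For the inductive step, every $c'\in\lambda_t$ satisfies

$$K(c',D_k(\theta^{t+1}u))\le K(c',C\setminus\lambda_{t+1})\le u_{t+1}.$$

Taking $t=0$ proves the claim.

Next we show by induction that $E_k(c)=\{u:c\in D_k(u)\}$ is Borel with volume $K^k(c,F)$. This is clear for $k=0$. The function

$$f(v)=K(c,D_k(v))=\sum_{c'}K(c,c')\mathbf 1[v\in E_k(c')]$$

is a countable sum of Borel functions and takes values in $[0,1]$. Since $E_{k+1}(c)=\{(u_1,v):u_1<f(v)\}$, Fubini's theorem gives

$$\mathrm{vol}\,E_{k+1}(c)=\int f(v)\,dv=\sum_{c'}K(c,c')K^k(c',F)=K^{k+1}(c,F).$$

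The unprovable budgets are the increasing union of the sets $E_k(c)$. Letting $k\to\infty$ finishes the proof. ∎

### A.2 Proof of Theorem 4.3

A covered budget is provable from every $c\in I$. The uncovered set therefore contains all budgets unprovable from $c$. The two sets coincide for the family of all labelings from $\{c\}$. Theorem 4.1 now gives (1) and (2).

For (3), let $Q$ be a common denominator for $B$. Draw $x_1,\dots,x_n$ uniformly from $\{0,1/Q,\dots,(Q-1)/Q\}$, with postcondition $\exists b\in B.\ x\ge b$. For each $b\in B$, the assertions $\bigwedge_{i\le\min(t,n)}x_i\ge b_i$ on $C_t$ form a labeling with budget $b$. Rounding a uniform $u$ down to this grid gives the distribution of $x$ and preserves each condition $u\ge b$. Thus the residual equals the failure probability. ∎

### A.3 Proof of Theorem 4.4

Let $W(c)$ be the supremum of the volumes covered by finite families from $\{c\}$, including the empty family. Let $E$ be the event $\inf_t\mathrm{cost}(X_t)=0$. We show that $W(c)=\Pr_c[E]$.

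**Upper bound.** Take a finite family. Discard the labelings with $\sum_tb_t=\infty$, since each covers volume $\prod_t(1-b_t)=0$. Given $\eta>0$, choose $T$ such that every remaining budget has $\sum_{t>T}b_t<\eta$. Let $G$ be the union of the remaining assertions at time $T$. Every element of $G$ has cost below $\eta$.

Consider the chain on $C\times\{0,\dots,T\}$ that follows $K$ for $T$ steps and stops, with failure set $(C\setminus G)\times\{T\}$. Each remaining labeling, held constant after time $T$, is a labeling of this chain with the same budget. By Theorem 4.3(1), the covered volume is at most

$$\Pr\nolimits_c[X_T\in G]\le\Pr\nolimits_c\Big[\inf_t\mathrm{cost}(X_t)<\eta\Big].$$

Letting $\eta\to0$ gives $W(c)\le\Pr_c[E]$.

**Lower bound.** We first prove

$$W(c)\ge\sum_sK(c,s)W(s).\tag{2}$$

This is trivial for $c\in F$, so assume $c\notin F$. Take a finite subset $S$ of the support of $K(c,\cdot)$. For each $s\in S$, take a finite family $\mathcal L_s$ from $\{s\}$, with covered set $U_s$.

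For every nonempty $S'\subseteq S$ and every choice of $(\lambda^s,b^s)\in\mathcal L_s$ for $s\in S'$, define

$$\lambda_0=\{c\},\quad \lambda_{t+1}=\bigcup_{s\in S'}\lambda^s_t,\quad b_1=1-K(c,S'),\quad b_{t+1}=\max_{s\in S'}b_t^s.$$

These form a finite family of labelings from $\{c\}$. The family covers $(u_1,v)$ whenever $u_1\ge1-K(c,\{s\in S:v\in U_s\})$. So it covers volume at least $\sum_{s\in S}K(c,s)\,\mathrm{vol}(U_s)$. Taking suprema proves (2).

Thus $W(X_t)$ is a bounded supermartingale. Also $W\ge1-\mathrm{cost}$, because $\prod_t(1-b_t)\ge1-\sum_tb_t$. Let $\tau$ be the first time at which the cost is below $\eta\in(0,1)$. Optional stopping gives

$$W(c)\ge\mathbb E_c[W(X_{\min(\tau,k)})]\ge(1-\eta)\Pr\nolimits_c[\tau\le k].$$

Since $\tau<\infty$ on $E$, letting $k\to\infty$ and then $\eta\to0$ gives $W(c)\ge\Pr_c[E]$.

**The decisive case.** A configuration from which $F$ is unreachable has cost zero, using the constant assertion $\{\mathrm{fail}=0\}$. Decisiveness therefore gives $\Pr_c[E]\ge1-\mathrm{fail}(c)$. Soundness gives the reverse inequality. ∎

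### A.4 Proof of Lemma 5.1

For $t<n$, put $\lambda_t=\{c\in C_t:\mathrm{fail}(c)\le b_{t+1}\cdots b_n\}$. For $t\ge n$, put $\lambda_t=C_n\setminus F$. These sets avoid $F$, and $\lambda_0=I$.

Let $c\in\lambda_{t-1}$. Since $\mathrm{fail}(c)=\sum_{c'}K(c,c')\mathrm{fail}(c')$, Markov's inequality gives, for $t<n$,

$$K(c,C\setminus\lambda_t)\le\frac{\mathrm{fail}(c)}{b_{t+1}\cdots b_n}\le b_t.$$

For $t=n$, we have $K(c,C\setminus\lambda_n)=K(c,F)\le\mathrm{fail}(c)\le b_n$. For $t>n$, the configuration $c$ is absorbing. ∎

### A.5 Labelings of the Noisy Sum

Put $L=N+n$. A failing outcome of $\mathsf{sum}_{n,N}$ dominates some nonnegative integer vector with sum $N$. There are at most $(N+1)^{n-1}$ such vectors, and each is dominated with probability $2^{-N}$. Hence

$$2^{-N}\le\mathrm{fail}\le\varepsilon_N:=(N+1)^{n-1}2^{-N}.\tag{3}$$

For $c\in C_i$, let $\sigma(c)=x_1+\dots+x_i$. Fix a labeling. All charges are below one, so every element of $\lambda_{i-1}\cap C_{i-1}$ has a successor in $\lambda_i\cap C_i$. These sets are therefore nonempty. Following successors to time $n$ shows that $\sigma<N$ on them. Define the *heights*

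$$z_i=i+\max\{\sigma(c):c\in\lambda_i\cap C_i\}.$$

Then $0=z_0<z_1<\dots<z_n\le L$, and $z_i$ is determined by $\lambda_i$.

**Lemma A.1.** *Let $\mathcal L$ be a family of labelings of $\mathsf{sum}_{n,N}$, and let $y\in\mathbb R^n_{\ge0}$. If every member has an index $i$ with $z_i-z_{i-1}\le y_i$, then $\mathrm{res}(\mathcal L)\ge2^{-|y|}$.*

*Proof.* Fix a member and such an index $i$. From a configuration attaining $z_{i-1}$, every draw $x_i\ge z_i-z_{i-1}$ leaves $\lambda_i$. Thus $b_i\ge2^{-(z_i-z_{i-1})}\ge2^{-y_i}$. No member therefore covers a point with $u_i<2^{-y_i}$ for all $i\le n$. ∎

### A.6 Proof of Theorem 5.2

**Part (1).** Call a finite set of strictly positive vectors $a\in\mathbb R^n$ with $|a|\le1$ an *$\alpha$-cover* if every $y\ge0$ with $|y|\le\alpha$ lies below one of them.

We first show that an $\alpha$-cover with at most $m$ elements gives residual at most $(m+1)^n\varepsilon^\alpha$. For each $a$ in the cover, Lemma 5.1 provides a labeling with $b_i=\varepsilon^{a_i}$. Writing $u_i=\varepsilon^{y_i}$ shows that every $u$ with $\prod_{i\le n}u_i\ge\varepsilon^\alpha$ is covered.

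Given an uncovered $u$, let $q_i$ be the least number exceeding $u_i$ among $1$ and the $i$-th coordinates of the budgets. Each budget has an index with $b_i>u_i$, and there $b_i\ge q_i$. So the box $\prod_{i\le n}[0,q_i)$ contains $u$ and is uncovered, which forces $\prod_iq_i\le\varepsilon^\alpha$. There are at most $(m+1)^n$ such boxes, as required.

It remains to construct a cover. Put $Q=\lceil n^2/(1-\alpha)\rceil$ and $P=\lfloor\alpha Q\rfloor+n$. Let $Y$ be the set of nonnegative vectors with coordinates in $\frac1Q\mathbb Z$ and sum $P/Q$. Rounding up shows that every $y\ge0$ with $|y|\le\alpha$ lies below a point of $Y$. Moreover,

$$1-P/Q\ge(1-\alpha)(1-1/n)>0,\qquad \#Y\le(P+1)^{n-1}\le Q^{n-1}\le(2n^2)^{n-1}R.$$

Let $a$ be uniform on $\Delta=\{a\ge0:|a|=1\}$. For $x\in Y$, the points of $\Delta$ above $x$ form the set $x+(1-P/Q)\Delta$. Hence

$$\Pr[a\ge x]=(1-P/Q)^{n-1}\ge\frac1{eR}.$$

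Draw $\lceil eR(n-1)\ln(2n^2)\rceil$ independent points, which are almost surely strictly positive. The expected number of elements of $Y$ below none of them is at most $R$. Fix an outcome that misses at most $R$ elements, and add a strictly positive point of $\Delta$ above each one. The resulting cover has size at most

$$R\big(e(n-1)\ln(2n^2)+2\big)\le9Rn\ln n.$$

**Part (2).** Write $\psi=\psi_n$, with $\psi(0)=1$.

**Lemma A.2.** *Let $a^1,\dots,a^m\in\mathbb R^n_{\ge0}$ each have sum at most $L$, for any real $L\ge0$. There is $y\ge0$ with $|y|\le L(1-1/\psi(m))$ such that every $j$ has an index $i$ with $a^j_i\le y_i$.*

*Proof.* We have $(m+1)\psi(m+1)=(m+\frac n{n-1})\psi(m)$. Induction then gives $\sum_{k<m}\psi(k)=\frac{n-1}{n}m\psi(m)$, or equivalently

$$\sum_{r=1}^m\Big(1-\frac{\psi(m-r)}{\psi(m)}\Big)=\frac mn.\tag{4}$$

We prove the lemma by strong induction on $m$, taking $y=0$ when $m=0$. For $m\ge1$, choose a coordinate $i$ with $\sum_ja_i^j\le mL/n$. Order the vectors so that $a_i^1\le\dots\le a_i^m$. By (4), some $r$ satisfies

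$$h:=a_i^r\le L\Big(1-\frac{\psi(m-r)}{\psi(m)}\Big).$$

Let $\mathbf e_i$ be the $i$-th unit vector. The vectors $a^j-h\mathbf e_i$ for $j>r$ are nonnegative and have sum at most $L-h$. The induction hypothesis gives a vector $y'$ for them. Put $y=y'+h\mathbf e_i$.

The required index exists for $j\le r$ because $a_i^j\le h$, and for $j>r$ by the choice of $y'$. Finally,

$$L-|y|=(L-h)-|y'|\ge\frac{L-h}{\psi(m-r)}\ge\frac L{\psi(m)}.\qquad∎$$

Apply Lemma A.2 to the height increments $(z_i-z_{i-1})_{i\le n}$ of at most $m$ labelings of $\mathsf{sum}_{n,N}$. By Lemma A.1, their residual is at least $2^{-(N+n)(1-1/\psi(m))}$. Comparing with $\varepsilon_N$ in (3) as $N\to\infty$ gives $\alpha_{\rm size}(n,m)\le1-1/\psi(m)$.

Also,

$$\psi(m)\le\exp\Big(\frac1{n-1}\sum_{k=1}^m\frac1k\Big)\le(em)^{1/(n-1)}.$$

If $m<R/e$, it follows that $1-1/\psi(m)<\alpha$.

**Part (3).** Put $\ell=\ln m$ and $f_n(x)=1-e^{-x/(n-1)}$. The function $f_n$ is increasing and concave, and $f_n(0)=0$. Part (2) gives

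$$\alpha_{\rm size}(n,m)\le f_n(\ell+1)\le(1+1/\ell)f_n(\ell).$$

For the lower bound, first suppose $n\le\ell^3$. For large $m$, part (1) provides an $\alpha$-cover of size at most $m$ with

$$\alpha=f_n\big(\ell-\ln(9n\ln n)\big)\ge\big(1-O(\ln\ell/\ell)\big)f_n(\ell).$$

Now suppose $n>\ell^3$. Put $g=\lceil\ell^2\rceil$ and $s=\lceil n/g\rceil$. The first case gives an $\alpha'$-cover in dimension $g$, of size at most $m$, with $\alpha'=(1-o(1))\ell/g$.

Partition the $n$ coordinates into $g$ nonempty blocks of size at most $s$. Replace each $a$ in the cover by the vector equal to $a_k/s$ on block $k$, whose sum is at most one. If $|y|\le\alpha'/s$, then $s$ times the vector of block maxima of $y$ has sum at most $\alpha'$, so it lies below some $a$. The new vectors therefore form an $(\alpha'/s)$-cover.

Finally, $\alpha'/s=(1-o(1))\ell/n$ and $f_n(\ell)\le\ell/(n-1)$. All error terms are uniform in $n$. ∎

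### A.7 Proof of Theorem 5.3

**Construction.** Put $\gamma=\varepsilon^{1/(w+n-1)}$. For each nonnegative integer vector $k$ with $|k|=w-1$, take the budget $b_i=\gamma^{k_i+1}$. Its product is $\varepsilon$, so Lemma 5.1 applies. The assertion at time $t$ depends only on $\sum_{i>t}k_i\in\{0,\dots,w-1\}$. The family thus has width at most $w$.

For $u$ with positive coordinates, let $k_i(u)\ge0$ be the integer with $\gamma^{k_i(u)+1}\le u_i<\gamma^{k_i(u)}$, for $i\le n$. If $|k(u)|\le w-1$, then $u$ is covered. Otherwise, $u$ lies in a box $\prod_{i\le n}[0,\gamma^{k_i})$ for some nonnegative integer vector with $|k|=w$. There are $\binom{w+n-1}{w}$ such boxes, each of volume $\gamma^w$.

**Optimality.** We use the following lemma.

**Lemma A.3.** *Let $Z_1,\dots,Z_n\subseteq[0,L]$ be finite sets, with $\#Z_i\le w$ for $i<n$. For every $A>Lw/(w+n-1)$, there is $y\ge0$ with $|y|\le A$ for which no sequence $z_0=0$, $z_i\in Z_i$ satisfies $z_i-z_{i-1}>y_i$ for all $i$.*

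*Proof.* Suppose every $y\ge0$ with $|y|\le A$ admits such a sequence. Define $z_0(y)=0$, and let $z_i(y)$ be the least element of $Z_i$ exceeding $z_{i-1}(y)+y_i$. By induction, this element exists and is at most the $i$-th term of any admissible sequence. It depends only on $y_1,\dots,y_i$.

For $x\in[0,A]$, put $G_0(x)=0$ and, for $i\ge1$,

$$g_i(x)=\max\{z_i(y):y_1+\dots+y_i=x\},\qquad G_i(x)=\sup_{0\le x'\le x}\big(g_i(x')-x'\big).$$

Both functions are nondecreasing; for $g_i$, increase $y_i$. We also have

$$g_i(x)\ge x+G_{i-1}(x).\tag{5}$$

This is immediate for $i=1$. For $i>1$ and $x'\le x$, choose $y_1,\dots,y_{i-1}$ attaining $g_{i-1}(x')$ and set $y_i=x-x'$.

For $i<n$, the level sets of $g_i$ partition $[0,A]$ into at most $w$ intervals. Let $J$ be one of them, with endpoints $l\le r$ and value $v$, and let $x\in J$. Applying (5) at points of $J$ that are at least $x$ and tend to $r$ gives $v\ge r+G_{i-1}(x)$. Applying the definition of $G_i$ at points of $J$ that are at most $x$ and tend to $l$ gives $G_i(x)\ge v-l$. Hence

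$$G_i(x)\ge G_{i-1}(x)+(r-l).$$

Integrating and using Cauchy–Schwarz,

$$\int_0^A(G_i-G_{i-1})\ge\sum_J\mathrm{length}(J)^2\ge\frac{A^2}w.$$

Summing over $i<n$ and using monotonicity gives $G_{n-1}(A)\ge(n-1)A/w$. By (5),

$$L\ge g_n(A)\ge A\,\frac{w+n-1}w,$$

contradicting the choice of $A$. ∎

Take a family of width at most $w$ for $\mathsf{sum}_{n,N}$, and let $Z_i$ be the set of its heights at time $i$. Lemmas A.3 and A.1 give residual at least $2^{-A}$ for every $A>Lw/(w+n-1)$. The residual is therefore at least $2^{-(N+n)w/(w+n-1)}$. Comparing with (3) as $N\to\infty$ finishes the proof. ∎

### A.8 Proof of Theorem 5.4

A configuration $c\in C_i$ with $\sigma(c)\ge N$ fails surely, so $V_i(c)\ge1$. For $0<i<n$, let $Z_i$ contain the number

$$i+\max\{\sigma(c):c\in C_i,\ V_i(c)=v\}$$

for each value $v<1$ of $V_i$. Let $Z_n=\{n,\dots,N+n-1\}$. Fix $A>Lw/(w+n-1)$, take $y$ from Lemma A.3, and put $k_i=\lceil y_i\rceil$.

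Suppose the initial configuration $c_0$ has $V_0(c_0)<2^{-A-n}$. We construct $c_i\in C_i$ with

$$V_i(c_i)\le2^{k_1+\dots+k_i}V_0(c_0)<1.$$

From $c_{i-1}$, the event $x_i\ge k_i$ has probability $2^{-k_i}$. The conditional mean of $V_i$ on this event is at most $2^{k_i}V_{i-1}(c_{i-1})$, so some successor with $x_i\ge k_i$ has value at most this. For $i=n$, let $c_i$ be that successor. For $i<n$, let $c_i$ maximize $\sigma$ among the configurations with the same value of $V_i$.

Then $z_i=i+\sigma(c_i)$ belongs to $Z_i$, and $z_i-z_{i-1}\ge k_i+1>y_i$ for every $i$. This contradicts the choice of $y$. Thus $V_0(c_0)\ge2^{-A-n}$. Letting $A$ decrease to $Lw/(w+n-1)$ proves the theorem. ∎
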